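\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

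\title{Singular Limits of Stochastic Differential Inclusions\\ driven by Arbitrary Maximal Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe what happens to a stochastic differential inclusion in $\R^d$ when its maximal monotone operator degenerates. For every sequence of operators whose graphs do not escape to infinity, a subsequence of the solutions, observed in a rotating frame, converges in law to the solution of another inclusion. The limiting operator depends on the noise, its domain may have empty interior, and it is in general not the graph limit. For semialgebraic families, and more generally for families definable in an o-minimal structure, the whole family converges. We assume no smoothness, potential, ellipticity, or convergence of the deterministic flow. As an application, we prove that for a definable operator with bounded recurrent set, the ergodic average converges almost surely to a deterministic zero under nondegenerate noise of size $t^{-\alpha}$, $0<\alpha<1/2$. Without definability, this fails for the gradient of a smooth convex function.
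\end{abstract}

\section{Introduction}

Let $A\colon\R^d\rightrightarrows\R^d$ be a maximal monotone operator. The inclusion
\begin{equation}\label{eq:det}
x'(t)\in -A(x(t))
\end{equation}
models subgradient methods, saddle-point dynamics and learning in monotone games. It has a complete stability theory. Any sequence of operators whose graphs do not escape to infinity has a graph-convergent subsequence, and graph convergence implies convergence of the trajectories \cite{Brezis,RW}.

When the operator is evaluated with noise, one is led to the stochastic differential inclusion (SDI)
\begin{equation}\label{eq:sdi}
dX_t\in -A(X_t)\,dt+F(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0\in\cl\dom A .
\end{equation}
The classical theory requires $\dom A$ to have an interior point \cite{Cepa,PR}. Garrido, P\'erez-Aros and Staudigl \cite{GPS} removed this requirement by letting the constraint absorb the noise normal to $\dom A$. They also proved that the ergodic average converges when the noise is square integrable in time, and they named the multiscale behavior of \eqref{eq:sdi} as an open direction.

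Operators whose domains have empty interior typically arise as limits: of thin constraints, of penalizations, and of the family $\lambda A$ as $\lambda\to\infty$. After a time change, the last of these describes weak noise acting for a long time. In such limits the deterministic stability theory does not carry over to \eqref{eq:sdi}, for two reasons. The absorbed noise may leave a drift behind. Moreover, the flow may rotate faster and faster instead of contracting, so that the solutions stay away from the domain of the graph limit. Both effects can occur together, on several time scales.

Our first contribution is a compactness theorem which shows that nothing else can happen (Theorem~\ref{thm:compact}). For \emph{any} non-escaping sequence $(A_n)$, there are a subsequence and skew-symmetric matrices $\Omega_n$ such that, after a translation, $e^{t\Omega_n}X^n_t$ converges in law to the solution of an SDI in the sense of \cite{GPS}. The initial points must approach the domain of this SDI, onto which every solution collapses instantly. Thus the class of inclusions introduced in \cite{GPS} contains all singular limits, up to rotation.

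Our second and main contribution concerns uniqueness of the limit, which can fail even for $\lambda\nabla\varphi$ with $\varphi$ smooth and convex. We prove that \emph{every} non-escaping definable family of maximal monotone operators has a single limit (Theorem~\ref{thm:definable}). This covers, for instance, the primal-dual operators of linear and semidefinite programming and of constrained bilinear games. The noise may be degenerate and state dependent.

Finally, we use these results to go beyond square-integrable noise, which is the regime of the convergence theorems in \cite{GPS,Luke,MFA}. For larger noise, convergence to the solution set is known in convex optimization \cite{MS}, but this does not say which solution is selected. For definable $A$ with bounded recurrent set and nondegenerate noise of size $t^{-\alpha}$, $0<\alpha<1/2$, we show that $X_t$ converges in law. Its ergodic average converges almost surely to a zero of $A$ that depends neither on $X_0$ nor on $\alpha$ (Theorem~\ref{thm:long}).

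The closest earlier results are the following. Katzenberger \cite{Katz} treats a large smooth drift with a normally hyperbolic manifold of equilibria; see \cite{LWA,SSP} for applications to stochastic gradient descent. Ambrosio, Savar\'e and Zambotti \cite{ASZ} allow collapsing domains, for subdifferentials with isotropic additive noise. Larsson \cite{Larsson} studies isotropic Langevin dynamics for analytic, possibly nonconvex, potentials. These two works rely on an explicit reversible measure, which is not available here. Gess and T\"olle \cite{GT} give conditions on convex potentials under which the limit is governed by the graph limit. The rotations of a single deterministic flow go back to Dafermos and Slemrod \cite{DS}.

Our averaging argument combines the frozen equation of Khasminskii \cite{Khas}, perturbed test functions in the spirit of Evans \cite{Evans}, and the variation bound of C\'epa \cite{Cepa}. To our knowledge, two ingredients are new. The first is an analogue of John's ellipsoid theorem, which attaches to a monotone operator a matrix that encodes all of its time scales. The second is an exact scaling invariance of the averaged operator, which lets us remove these time scales one at a time.

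The paper is organized as follows. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:normal} proves the normal form, and Section~\ref{sec:avg} the averaging principle. Section~\ref{sec:limits} contains the two limit theorems, and Section~\ref{sec:long} their consequences for the long-time behavior.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $d(z;D)$ and $N_D$ for the distance to and the normal cone of a set $D$. Constants $C$ may change from line to line.

\subsection{Monotone operators}

For a maximal monotone $A$, we denote by $J_A=(\Id+A)^{-1}$ its resolvent, by $A_\eta=(\Id-J_{\eta A})/\eta$ its Yosida approximation, and by $S_A(t)$ the nonexpansive semigroup generated by \eqref{eq:det}. We write $A_n\to A$ for graph convergence, which is equivalent to pointwise convergence of the resolvents. An operator is called \emph{regular} if it is single-valued, Lipschitz and strongly monotone. We use two facts from \cite[Chapter 12]{RW}.
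\begin{enumerate}[label=(M\arabic*)]
\item If $J_{A_n}(0)$ is bounded, then a subsequence of $(A_n)$ converges to a maximal monotone operator. If $A_n\to A$, $u\in\inte\dom A$, $A(u)=\{b\}$ and $b_n\in A_n(u)$, then $b_n\to b$.
\item Suppose that $\inte\dom A\ne\emptyset$. Then $A$ is single-valued almost everywhere in $\dom A$, and continuous at the points where it is single-valued. Moreover,
\[A(u)=\cl\conv A_*(u)+N_{\cl\dom A}(u),\]
where $A_*(u)$ is the set of limits of $A(u_k)$ along such points $u_k\to u$. In particular, $A$ is determined by $\cl\dom A$ and its values almost everywhere.
\end{enumerate}

\subsection{Stochastic differential inclusions}

Throughout, $B$ is an $\ell$-dimensional Brownian motion, the maps $F\colon\R^d\to\R^d$ and $\sigma\colon\R^d\to\R^{d\times\ell}$ are Lipschitz, and
\[\rho:=\tfrac12\Lip(\sigma)^2 .\]
Let $\Pi$ be the orthogonal projection onto the span of $\dom A-\dom A$. A solution of \eqref{eq:sdi} is a continuous adapted process with values in $\cl\dom A$ such that
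\[X_t=X_0-Y_t+\int_0^t\Pi F(X_s)\,ds+\int_0^t\Pi\sigma(X_s)\,dB_s,\]
where $Y$ has locally bounded variation and
\begin{equation}\label{eq:sk}
\langle X_t-u,\,dY_t-v\,dt\rangle\ge0\qquad\text{for all }(u,v)\in\gph A .
\end{equation}
This is the process $X$ of \cite[Definition 3.1]{GPS}, written in the affine hull of $\dom A$. It exists and is pathwise unique \cite[Theorem 3.2]{GPS}, hence unique in law. If only $A+\rho\Id$ is maximal monotone, we add $\rho\Id$ to both $A$ and $F$.

When $\inte\dom A\neq\emptyset$, each continuous path $I$ with $I_0\in\cl\dom A$ has a unique decomposition $I=X+Y$ with $Y_0=0$, $X_t\in\cl\dom A$ and \eqref{eq:sk}. The \emph{Skorokhod map} $\Gamma\colon I\mapsto X$ is continuous for locally uniform convergence \cite{Cepa}.

Convergence of processes, in law or in mean square, always refers to the supremum norm on each interval $[0,T]$.

\begin{lemma}\label{lem:stab}
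Let $X$ solve \eqref{eq:sdi}, and let $dX'_t\in-A(X_t')\,dt+f_t\,dt+h_t\,dB_t$ with $f,h$ progressively measurable. For $p\geq2$,
\[\E\sup_{t\le T}|X_t-X'_t|^p\le C\,\E\Big[|X_0-X_0'|^p+\Big(\int_0^T|f_t-F(X_t')|\,dt\Big)^p+\Big(\int_0^T\|h_t-\sigma(X_t')\|^2dt\Big)^{p/2}\Big],\]
where $C$ depends only on $p$ and on upper bounds for $T$, $\Lip F$ and $\Lip\sigma$. If $F=f=0$, $\sigma=0$, $X_0=X_0'$ and $\|h_t\|\le k$, then $\E[\cosh|X_t-X_t'|\mid\mathcal F_0]\le e^{k^2t/2}$.
\end{lemma}

\begin{proof}
We have $\langle X-X',dY-dY'\rangle\ge0$ by \cite[Proposition 6.17]{PR}. The first bound follows from It\^o's formula and the Burkholder--Davis--Gundy and Gr\"onwall inequalities. For the second, apply It\^o's formula to $\cosh|z|$, whose gradient is a nonnegative multiple of $z$ and whose Hessian is at most $\cosh|z|\,\Id$.
\end{proof}

\subsection{Definable families}

We fix an o-minimal structure on the real field \cite{vdD}. The reader may think of semialgebraic sets. A family $(A_\lambda)_{\lambda\ge1}$ is \emph{definable} if the set $\{(\lambda,z,v):v\in A_\lambda(z)\}$ is. We use three properties. First-order constructions preserve definability. A definable family of nonempty sets has a definable selection. Finally, a definable real function of $\lambda$ has a limit in $[-\infty,\infty]$ as $\lambda\to\infty$.

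\section{A Normal Form for Maximal Monotone Operators}\label{sec:normal}

John's theorem puts every convex body into a compact family by an affine map. The next result does the same for monotone operators, provided that a skew-symmetric part is removed.

\begin{theorem}\label{thm:john}
Let $A$ be maximal monotone on $\R^d$. Suppose that $A-\Id$ is monotone, $0\in A(0)$ and $\inte\dom A\ne\emptyset$. Then there are a point $c$ with $|c|\le2$, a skew-symmetric matrix $K$, an invertible matrix $P$ and a maximal monotone operator $N$ such that $A(c+z)=Kz+P^*N(Pz)$ and
\begin{equation}\label{eq:coer}
\langle w,p\rangle\ge C^{-1}(|w|+|p|)-C\qquad\text{for all }(w,p)\in\gph N,
\end{equation}
where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
For $\xi=(z,v)$ and $\xi'=(z',v')$, put
\[[\xi,\xi']=\langle z,v'\rangle+\langle z',v\rangle,\qquad h_a(\xi)=1+\langle z-a,v\rangle .\]
On $\gph A$ we have $h_0(\xi)\ge1+|z|^2$, and monotonicity gives $[\xi,\xi']\le h_0(\xi)h_0(\xi')$. Recall that a $k$-dimensional compact convex set $D$ with centroid $m$ satisfies $-(D-m)\subset k(D-m)$. Consequently $m+(D-D)/(k+1)\subset D$.

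\emph{Step 1: a first center.} The set $\Sigma=\{a:h_a\ge0\text{ on }\gph A\}$ is closed and convex and contains $0$. Testing with $z=J_A(a)$, for which $|z|\le|a|/2$, shows that $|a|\le2$ on $\Sigma$. If $p\in A(a)$, strong monotonicity gives $\langle a-z,v\rangle\le|p|^2/4$ on $\gph A$, so $ta\in\Sigma$ for small $t>0$. Hence $\Sigma$ is a convex body.

Let $a$ be its centroid. Since $(1+1/d)a\in\Sigma$, we have $h_a\ge h_0/(d+1)$ on $\gph A$. Define
\[Q=\cl\conv\{\xi/h_a(\xi):\xi\in\gph A\}.\]
This set is compact and contains $0$, and $[\cdot,\cdot]\le\kappa:=(d+1)^2$ on $Q\times Q$. By the bipolar theorem, its projection $Q_v$ onto the second factor is the polar of $\Sigma-a$. Therefore $-Q_v\subset d\,Q_v$.

\emph{Step 2: a better center.} Let $(z_1,v_1)$ be the centroid of $Q$, and choose a point $(z_2,-v_1/d)\in Q$. Their convex combination with weights $1/(d+1)$ and $d/(d+1)$ has the form $(b,0)$, and
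\[(b,0)\pm\theta Q\subset Q,\qquad \theta=\frac1{(d+1)(2d+1)}.\]
Put $c=a+b/(2\kappa)$. For $\xi=(z,v)\in\gph A$ and $\zeta\in Q$ we get
\[\theta\,|[\zeta,\xi]|\le\kappa h_a(\xi)-\langle b,v\rangle=2\kappa h_c(\xi)-\kappa h_a(\xi).\]
It follows that $h_c\ge h_a/2\ge h_0/(2d+2)$ on $\gph A$, so $c\in\Sigma$. It also follows that $|[\xi,\xi']|\le Ch_c(\xi)h_c(\xi')$ on $\gph A$. Since $|\langle c,v\rangle|=|h_0(\xi)-h_c(\xi)|\le Ch_c(\xi)$, we conclude that
\[\big|[\xi-(c,0),\xi'-(c,0)]\big|\le C\,h_c(\xi)\,h_c(\xi')\qquad\text{for all }\xi,\xi'\in\gph A .\]

\emph{Step 3: the matrices.} The form $[\cdot,\cdot]$ is thus bounded by $C$ on the symmetric convex hull of the points $(\xi-(c,0))/h_c(\xi)$. This hull is a bounded set, so we may add a small ball to it without losing the bound. John's theorem \cite{John} then gives a Euclidean norm $|\cdot|_*$ on $\R^{2d}$ such that
\[|[\zeta,\zeta']|\le|\zeta|_*|\zeta'|_*\quad\text{on }\R^{2d},\qquad |\xi-(c,0)|_*\le Ch_c(\xi)\quad\text{on }\gph A.\]
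Diagonalize $[\cdot,\cdot]$ with respect to this norm, and let $E_+$ and $E_-$ be its positive and negative subspaces. Both have dimension $d$. The space $E_+$ is the graph of a matrix $K+P^*P$ with $K$ skew-symmetric and $P$ invertible. Its $[\cdot,\cdot]$-orthogonal complement $E_-$ is the graph of $K-P^*P$. Decomposing $(z,v)=\zeta_++\zeta_-$ gives
\[|Pz|^2+|P^{-*}(v-Kz)|^2=[\zeta_+,\zeta_+]-[\zeta_-,\zeta_-]\le|(z,v)|_*^2 .\]
For $v\in A(c+z)$, set $w=Pz$ and $p=P^{-*}(v-Kz)$. Then $h_c(c+z,v)=1+\langle w,p\rangle$, and \eqref{eq:coer} follows.
\end{proof}

We next read the time scales of the operator from the matrix $K+P^*P$. Given a subspace $L$, we write $z=(x,y)\in L\oplus L^\perp$. The two orthogonal projections are denoted by $\Pi$ and $\Pi^\perp$, or by superscripts $x$ and $y$. A \emph{torus} is a compact connected abelian subgroup of $SO(d)$, possibly trivial, and $dg$ is its Haar probability measure.

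\begin{definition}\label{def:split}
A sequence of regular operators is \emph{normalized} if $A_n=K_n+P_n^*N_nP_n$, where $K_n$ is skew-symmetric, $P_n$ is invertible, and the $N_n$ satisfy \eqref{eq:coer} with a common constant. We put $M_n=K_n+P_n^*P_n$. The sequence is \emph{split}, with respect to a subspace $L$, a torus $\T$ fixing $L^\perp$ pointwise, and matrices $\Omega_n$ in the Lie algebra of $\T$, if the following conditions hold.
\begin{enumerate}[label=\alph*)]
\item $M_nL\subset L$, and $(M_n-\Omega_n)|_L$ is bounded.
\item The smallest real part $\nu_n$ of an eigenvalue of $M_n^\perp:=\Pi^\perp M_n|_{L^\perp}$ tends to $\infty$. We set $\nu_n=\infty$ if $L=\R^d$.
\item For each nontrivial character $\chi$ of $\T$, the frequency $\omega_n^\chi$ defined by $\chi(e^{t\Omega_n})=e^{it\omega^\chi_n}$ satisfies $|\omega_n^\chi|\to\infty$.
\end{enumerate}
The same terms are used for families indexed by $\lambda\to\infty$.
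\end{definition}

By Weyl's criterion, condition c) gives, for all continuous $\psi$ and all $s<t$,
\begin{equation}\label{eq:equi}
\frac1{t-s}\int_s^t\psi(e^{r\Omega_n})\,dr\longrightarrow\int_\T\psi(g)\,dg .
\end{equation}

Consider a normalized sequence. Along a subsequence, the ordered real parts of the eigenvalues of $M_n$ converge in $[0,\infty]$. The \emph{slow space} $L_n$ is the real spectral subspace for the eigenvalues whose real parts stay bounded. The symmetric part of $M_n|_{L_n}$ is positive and has bounded trace, so it is bounded. Hence there are skew-symmetric matrices $\Omega_n'$, vanishing on $L_n^\perp$, such that $(M_n-\Omega_n')|_{L_n}$ is bounded. We call any such choice a \emph{frame}.

\begin{lemma}\label{lem:split}
A normalized sequence with a frame $\Omega_n'$ has a subsequence that becomes split after convergent orthogonal changes of coordinates. Here $L$ is the image of the slow space, and $\Omega_n'-\Omega_n$ converges and commutes with $\Omega_n$. For a family with $K_\lambda,P_\lambda,\Omega_\lambda'$ definable, no subsequence is needed and all choices can be made definably.
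\end{lemma}

\begin{proof}
Choose coordinates in which $L_n=L$ and $\Omega_n'=\sum_{i\le r}\omega_{n,i}E_i$, where the $E_i$ generate the rotations of fixed orthogonal planes in $L$. Pass to a subsequence along which the coordinate changes converge and $\langle k,\omega_n\rangle$ converges in $[-\infty,\infty]$ for each $k\in\mathbb Z^r$.

Let $\Lambda$ be the set of those $k$ for which the limit is finite. Then $\Lambda=\mathbb Z^r\cap\operatorname{span}\Lambda$, and the projection of $\omega_n$ onto $\operatorname{span}\Lambda$ converges. Subtract this projection to obtain $\Omega_n$, and take $\T=\{\exp\sum_i\vartheta_iE_i:\vartheta\perp\Lambda\}$. The character group of $\T$ is $\mathbb Z^r/\Lambda$, which gives c). Conditions a) and b) follow from the definition of the slow space. In the definable case, all the limits above exist automatically.
\end{proof}

\begin{lemma}\label{lem:est}
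For a split sequence, put $G_n=A_n-\Omega_n$ and $\cN_n(z)=|P_nz|+|N_n(P_nz)|$. Then, uniformly in $n$,
\begin{gather}
\langle G_n(z),z\rangle\ge C^{-1}\cN_n(z)-C,\label{eq:e1}\\
|G_n^x(z)|\le C(\cN_n(z)+|x|),\label{eq:e2}\\
G_n^y(z)=M_n^\perp y+\Pi^\perp P_n^*\xi_n(z),\qquad|\xi_n(z)|\le\cN_n(z),\label{eq:e3}\\
\|e^{-tM_n^\perp}\|\le C2^{-\nu_nt},\qquad\int_0^\infty\|e^{-tM_n^\perp}\Pi^\perp P_n^*\|\,dt\le C\nu_n^{-1/2}.\label{eq:e4}
\end{gather}
\end{lemma}

\begin{proof}
We omit $n$. Inequality \eqref{eq:e1} is \eqref{eq:coer}. With $\xi(z)=N(Pz)-Pz$ we have $A(z)=Mz+P^*\xi(z)$, and $ML\subset L$ gives \eqref{eq:e3}. It also gives $\Pi M^*y=0$, so that
\[G^x(z)=(M-\Omega)x+\Pi P^*\big(2Py+\xi(z)\big).\]
Since $\|P\Pi\|^2=\operatorname{tr}M|_L$ is bounded, \eqref{eq:e2} follows.

The matrix $e^{-M^\perp/\nu}$ lies in the compact set of contractions with spectral radius at most $1/e$. Cauchy's formula on the circle of radius $1/2$ gives the first bound in \eqref{eq:e4}. The symmetric part of $M^\perp$ is $\Pi^\perp P^*P\Pi^\perp$. Differentiating $\|e^{-tM^\perp}\|^2$ therefore gives $\int_0^\infty\|e^{-tM^\perp}\Pi^\perp P^*\|^2dt\le d/2$. By the Cauchy--Schwarz inequality, the interval $[k/\nu,(k+1)/\nu]$ contributes at most $C2^{-k}\nu^{-1/2}$ to the integral in \eqref{eq:e4}.
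\end{proof}

\section{Averaging along Split Sequences}\label{sec:avg}

Fix a member $A=\Omega+G$ of a split sequence, and write $g_t=e^{-t\Omega}$. For $x\in L$, consider the \emph{frozen equation} in $L^\perp$,
\begin{equation}\label{eq:frozen}
dU_t=-G^y(g_tx,U_t)\,dt+\sigma^y(g_tx)\,dB_t .
\end{equation}
By strong monotonicity, its solutions started in the remote past, with a two-sided Brownian motion, converge to a solution $U[x]$ on $\R$ with bounded moments. Let $\mu_x$ be the law of $U[x]_0$. Then $U[x]_t$ has law $\mu_{g_tx}$. For $u\in L$, we define the \emph{averaged operator} and the mean energy of the normal noise by
\[\overline G(u)=\int_\T\int g^{-1}G^x(gu,y)\,\mu_{gu}(dy)\,dg,\qquad \beta(u)=\frac12\int_\T\|\sigma^y(gu)\|^2dg .\]
Part (a) of the next lemma is an analogue, for monotone operators, of Pr\'ekopa's theorem on log-concave marginals \cite{Prekopa}.

\begin{lemma}\label{lem:avg}
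\begin{enumerate}[label=(\alph*)]
\item $\overline G$ is Lipschitz and commutes with $\T$. If $A$ is $\alpha$-strongly monotone, then $\overline G+(\rho-\alpha)\Id$ is monotone.
\item $\int_\T\int\langle G(gu,y),(gu,y)\rangle\,\mu_{gu}(dy)\,dg=\langle\overline G(u),u\rangle+\beta(u)$.
\item For $a>0$, let $D_a(x,y)=(x,\sqrt a\,y)$. The operator $A^{[a]}:=a\Omega+D_aGD_a$, with $a\Omega$ in place of $\Omega$, has the same averaged operator as $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be Haar distributed and independent of $B$. The processes $V_t=(g_tgu,U[gu]_t)$ and $V_t'=(g_tgu',U[gu']_t)$ are jointly stationary. It\^o's formula for $|V^y-V'^y|^2$ gives
\[\E\langle G^y(V_0)-G^y(V_0'),V_0^y-V_0'^y\rangle=\tfrac12\E\|\sigma^y(gu)-\sigma^y(gu')\|^2\le\rho|u-u'|^2 .\]
Hence
\[\alpha\,\E|V_0-V_0'|^2\le\langle\overline G(u)-\overline G(u'),u-u'\rangle+\rho|u-u'|^2.\]
Since $|V_0-V_0'|\ge|u-u'|$ and $|\overline G(u)-\overline G(u')|^2\le\Lip(G)^2\,\E|V_0-V_0'|^2$, this proves (a). It\^o's formula for $|V^y|^2$ gives (b). For (c), observe that if $U$ solves the frozen equation of $A^{[a]}$, then $\sqrt a\,U_{t/a}$ solves \eqref{eq:frozen} with another Brownian motion.
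\end{proof}

The coefficients are averaged in the usual way: for $x\in L$,
\begin{equation}\label{eq:coef}
\overline F(x)=\int_\T\Pi g^{-1}F(gx)\,dg,\qquad\overline\sigma(x)=\Big(\int_\T\Pi g^{-1}\sigma(gx)\sigma(gx)^*g\,\Pi\,dg\Big)^{1/2}.
\end{equation}
Both maps are Lipschitz. For $\overline\sigma$, this follows from the inequality $\|(H^*H)^{1/2}-(H'^*H')^{1/2}\|\le\sqrt2\,\|H-H'\|$ for Hilbert--Schmidt operators \cite{AY}.

\begin{proposition}\label{prop:key}
Let $(A_n)$ be split. Every subsequence has a further subsequence along which $\overline G_n\to\widehat G$, where $\widehat G+\rho\Id$ is maximal monotone on $L$. The set $\cR:=\cl\dom\widehat G$ is $\T$-invariant and is a neighborhood of $0$ in $L$.

Along any such subsequence, let $z_n\to z$, and let $X^n$ solve \eqref{eq:sdi} with operator $A_n$ and $X^n_0=z_n$. Then:
\begin{enumerate}[label=(\alph*)]
\item For each $t>0$, $d(S_{A_n}(t)z_n;\cR)\to0$, and $d(X^n_t;\cR)\to0$ in probability.
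\item If $z\in\cR$ and $t_n\to0$, then $e^{t_n\Omega_n}S_{A_n}(t_n)z_n\to z$.
\item If $z\in\cR$, then $e^{t\Omega_n}X^n_t$ converges in law to the solution in $L$ of
\[dX_t\in-\widehat G(X_t)\,dt+\overline F(X_t)\,dt+\overline\sigma(X_t)\,dW_t,\qquad X_0=z,\]
where $W$ is a Brownian motion. If $\T$ is trivial, the convergence holds in mean square, with $\Pi\sigma\,dB$ in place of $\overline\sigma\,dW$.
\end{enumerate}
\end{proposition}

\begin{proof}
We often omit $n$, and we write $G_t(z)=g_t^{-1}G_n(g_tz)$ and $\cN_t(z)=\cN_n(g_tz)$. Estimates \eqref{eq:e1}--\eqref{eq:e3} hold for $G_t$ and $\cN_t$.

\emph{Step 1: the limiting operator.} Put $\overline\cN_n(u)=\iint\cN_n(gu,y)\,\mu_{gu}(dy)\,dg$. Lemmas~\ref{lem:est} and~\ref{lem:avg}(b) give
\begin{equation}\label{eq:energy}
C^{-1}\overline\cN_n(u)\le\langle\overline G_n(u),u\rangle+\beta(u)+C,\qquad|\overline G_n(u)|\le C(\overline\cN_n(u)+|u|).
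\end{equation}
So the $\overline G_n$ are uniformly bounded on a small ball around $0$. The first assertions follow from (M1), applied to $\overline G_n+\rho\Id$.

\emph{Step 2: mean paths.} Fix $(u,b)\in\gph\widehat G$, and choose $u_n\to u$ with $\overline G_n(u_n)\to b$. Fix a continuous probability density $\phi$ on $\T$, and put $\bar\phi=\int g\,\phi(g)\,dg$. For $t\in\R$, let $\pi_t$ be the law of $(gu_n,y)$, where $g$ has density $\phi$ and, given $g$, the variable $y$ has law $\mu_{g_tgu_n}$. Define
\[w_t=\int\zeta\,\pi_t(d\zeta),\qquad p_t=\int G_t(\zeta)\,\pi_t(d\zeta),\qquad e_t=\int\langle G_t(\zeta),\zeta\rangle\,\pi_t(d\zeta).\]
Then $w_t^x=\bar\phi u_n$ and $\dot w_t^y=-p_t^y$. Integrating the monotonicity inequality against $\pi_t$ gives
\begin{equation}\label{eq:mean}
\langle G_t(\zeta),\zeta-w_t\rangle-\langle p_t,\zeta\rangle+e_t\ge0\qquad\text{for all }\zeta\in\R^d,\ t\in\R.
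\end{equation}
We claim that $p^x$ and $e$ are bounded uniformly in $t$ and $n$, and that
\begin{equation}\label{eq:weak}
\sup_t|w_t^y|\to0,\qquad p^x\overset{*}{\rightharpoonup}\bar\phi b,\qquad e\overset{*}{\rightharpoonup}\langle b,u\rangle+\beta(u)\quad\text{in }L^\infty(\R).
\end{equation}
By \eqref{eq:energy}, $\int\cN_t\,d\pi_t\le\|\phi\|_\infty\overline\cN_n(u_n)\le C$. Thus, by \eqref{eq:e3}, $w^y$ is a bounded solution on $\R$ of $\dot w^y=-M^\perp w^y-\Pi^\perp P^*\xi_t$ with $|\xi_t|\le C$. The first limit now follows from \eqref{eq:e4}.

Next, the substitution $k=g_tg$ gives
\[p_t^x=\int_\T g_t^{-1}\phi(g_t^{-1}k)\int G_n^x(ku_n,y)\,\mu_{ku_n}(dy)\,dk .\]
The inner integral is bounded in $L^1(dk)$. By \eqref{eq:equi}, the average of $g_t^{-1}\phi(g_t^{-1}k)$ over any time interval tends to $\bar\phi k^{-1}$, uniformly in $k$. This proves the claim for $p^x$. The same argument applies to $e$: its inner integral is bounded below by \eqref{eq:e1}, and its mean is given by Lemma~\ref{lem:avg}(b).

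\emph{Step 3: the deterministic flow.} The curve $\zeta_n(t)=g_t^{-1}S_{A_n}(t)z_n$ solves $\dot\zeta_n=-G_t(\zeta_n)$. By \eqref{eq:e1}, it is bounded on $[0,T]$ and $\int_0^T\cN_t(\zeta_n)\,dt\le C$. By \eqref{eq:e2} and Helly's theorem, we may assume that $\zeta_n^x$ converges pointwise to a function $x(\cdot)$ of bounded variation. By \eqref{eq:e3} and \eqref{eq:e4}, $\zeta_n^y\to0$ in $L^1$, and we may assume that this convergence holds almost everywhere.

By \eqref{eq:mean}, the derivative of $\frac12|\zeta_n|^2-\langle\zeta_n,w_t\rangle$ is at most $e_t-\langle p_t^x,\zeta_n^x\rangle$. Integrate this between times $s_n\le t_n$ that converge to $s$ and $t$. Use \eqref{eq:weak}, and then let $\phi$ concentrate at the identity. We obtain, for all $(u,b)\in\gph\widehat G$,
\begin{equation}\label{eq:D}
\limsup_n\big(|\zeta_n(t_n)-u|^2-|\zeta_n(s_n)-u|^2\big)\le2\int_s^t\big(\beta(u)-\langle b,x(r)-u\rangle\big)\,dr .
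\end{equation}
Hence, for almost every $t$, we have $\langle\dot x(t)+b,x(t)-u\rangle\le\beta(u)$ for all $(u,b)\in\gph\widehat G$. The choice $u=J_{\eta(\widehat G+\rho\Id)}(x(t))$, $b=(x(t)-u)/\eta-\rho u$ gives $|x(t)-u|^2=O(\eta)$ as $\eta\to0$. So $x(t)\in\cR$ for almost every $t$.

Now let $t>0$ be arbitrary. Letting $s\uparrow t$ along times at which $\zeta^y_n(s)\to0$, we get from \eqref{eq:D} that $\limsup_n|\zeta_n(t)-u|\le|x(t-)-u|$ for all $u\in\dom\widehat G$. Thus $\zeta_n(t)\to x(t-)\in\cR$, which is the first part of (a). Taking $s_n=0$ and $t_n\to0$ in \eqref{eq:D} gives (b). By compactness, both statements hold uniformly over bounded sets of initial points.

\emph{Step 4: tightness.} The process $Z_t=g_t^{-1}X_t^n$ satisfies
\[dZ_t=-G_t(Z_t)\,dt+g_t^{-1}F(g_tZ_t)\,dt+g_t^{-1}\sigma(g_tZ_t)\,dB_t .\]
By It\^o's formula, \eqref{eq:e1} and \eqref{eq:e2}, the moments of $\sup_{t\le T}|Z_t|$ and the quantity $\E\int_0^T|G^x_t(Z_t)|\,dt$ are bounded in $n$. Lemma~\ref{lem:stab} gives
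\begin{equation}\label{eq:short}
\E\sup_{r\le h}|X^n_{s+r}-S_{A_n}(r)X^n_s|^4\le Ch^2 .
\end{equation}
Together with Step 3, this completes the proof of (a).

From now on, let $z\in\cR$. Fix $\delta,R>0$ and a grid of mesh $h$ in $[0,T]$. Outside an event of probability at most $Ch\delta^{-4}+CR^{-2}$, we have $|X^n|\le R$, and the difference in \eqref{eq:short} is at most $\delta$ on every grid interval. By (a), for large $n$ each $X^n_{ih}$ then lies within $2\delta$ of some $\zeta\in\cR$. By (b), if $h$ is small and $n$ is large, $Z$ stays within $4\delta$ of $g_{ih}^{-1}\zeta\in\cR$ on $[ih,(i+1)h]$. Hence the laws of $Z$ are tight, and $\sup_{t\le T}d(Z_t;\cR)\to0$ in every $L^p$.

\emph{Step 5: the frozen equation.} Fix $u\in\rint\cR$. We show that, uniformly in $s\in\R$ and in $x$ in a neighborhood $\mathcal U$ of $u$ in $L$,
\begin{equation}\label{eq:froz}
\E|U[x]_s|^4\to0,\qquad\E\Big(\int_s^{s+h}|G_t^x(x,U[x]_t)|\,dt\Big)^2\le Ch^2+o(1)
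\end{equation}
for each fixed $h\le1$, where $C$ does not depend on $h$.

Choose $\theta\in\,]0,1[$ with $u/\theta\in\dom\widehat G$, and take a mean path at $u/\theta$. Add $\theta$ times \eqref{eq:mean} to $1-\theta$ times \eqref{eq:e1}, both at the point $(x,y)$. If $\phi$ is concentrated enough, $\mathcal U$ is small and $n$ is large, the term $\langle G_t^x,x-\theta w_t^x\rangle$ can be absorbed by means of \eqref{eq:e2}. This leaves
\[\langle G_t^y(x,y),y-\theta w_t^y\rangle-\theta\langle p_t^y,y\rangle\ge C^{-1}\cN_t(x,y)-C .\]
Thus every solution of \eqref{eq:frozen} satisfies
\begin{equation}\label{eq:lyap}
d\big(\tfrac12|U_t|^2-\theta\langle U_t,w_t^y\rangle\big)\le\big(C-C^{-1}\cN_t(x,U_t)\big)\,dt+\langle U_t-\theta w_t^y,\sigma^y(g_tx)\,dB_t\rangle .
\end{equation}

Let $\Phi_{s,t}$ be the flow of \eqref{eq:frozen} without noise. It is nonexpansive and satisfies \eqref{eq:lyap} without the last term. For bounded initial values, the integral of $\cN_t$ over $[s,s+1]$ is therefore bounded. By \eqref{eq:e3} and \eqref{eq:e4}, the trajectory then tends to $0$ in $L^1([s,s+1])$. Its squared norm grows by at most $Cr+o(1)$ in time $r$. Hence, for each $h\in\,]0,1]$, $\Phi_{s,s+h}\to0$ uniformly on bounded sets, and uniformly in $s$ and $x$.

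In particular, given $R$, we have $|\Phi_{s,s+1}y|\le1+(|y|-R)_+$ for all $y$ once $n$ is large. The argument for the second part of Lemma~\ref{lem:stab} gives
\[\E e^{|U_{s+1}|}\le C_1\big(1+e^{-R}\,\E e^{|U_s|}\big),\]
with $C_1$ independent of $R$. Choose $R$ with $C_1e^{-R}\le1/2$, and start from $0$ in the remote past. Fatou's lemma gives $\E e^{|U[x]_s|}\le2C_1$. Since $\E|U[x]_{s+h}-\Phi_{s,s+h}U[x]_s|^2\le Ch$ for arbitrarily small $h$, the first part of \eqref{eq:froz} follows. The second part follows by integrating \eqref{eq:lyap} and using \eqref{eq:e2}.

\emph{Step 6: a variational inequality.} Put $Y^n_t=\int_0^t(G_r^x(Z_r)+\rho Z_r^x)\,dr$. Let $u\in\rint\cR$ with $\widehat G(u)=\{b\}$. We prove that, for $s<t\le T$,
\begin{equation}\label{eq:vi}
\int_s^t\langle Z_r^x-u,\,dY_r^n-(b+\rho u)\,dr\rangle\ge-o(1),
\end{equation}
where $o(1)$ denotes a term that tends to $0$ in probability.

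By (M1), we may take $u_n=u$ in Step 2. Fix a mesh $h$ and a density $\phi$ such that $gu\in\mathcal U$ on its support. After enlarging $\mathcal F_0$, define a process $(x_r,U_r)$ separately on each interval $[ih,(i+1)h[$. Its initial value has law $\pi_{ih}$ and is independent of $B$ and of the other initial values. The component $x_r$ stays constant, and $U$ solves \eqref{eq:frozen} with the Brownian motion that drives $Z$. Then $(x_r,U_r)$ has law $\pi_r$.

Put $R_t=\int_0^tG_r^x(x_r,U_r)\,dr$. Its increments over the grid intervals are independent. By \eqref{eq:weak}, their means tend to $h\bar\phi b$. By \eqref{eq:froz} and Doob's inequality,
\begin{equation}\label{eq:lln}
\limsup_n\E\sup_{t\le T}|R_t-t\bar\phi b|^2\le Ch,\qquad\limsup_n\E\int_0^T|dR_t|\le C,
\end{equation}
with $C$ independent of $h$ and $\phi$.

Apply It\^o's formula to $|Z^y-U|^2$ on each grid interval. By Steps 4 and 5, the boundary terms, the term containing $F$ and the martingale all tend to $0$. Hence
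\[\int_s^t\langle Z_r^y-U_r,G_r^y(Z_r)-G_r^y(x_r,U_r)\rangle\,dr\le\rho\int_s^t|Z_r^x-x_r|^2dr+o(1).\]
Monotonicity of $G_r$ turns this into
\[\int_s^t\langle Z_r^x-x_r,\,dY^n_r-dR_r-\rho x_r\,dr\rangle\ge-o(1).\]
Now let $h\to0$ and let $\phi$ concentrate at the identity, both slowly enough as $n\to\infty$. Then $x_r\to u$ uniformly, and $R_t\to tb$ uniformly in probability by \eqref{eq:lln}. The variations of $Y^n$ and $R$ are bounded in mean, and $Z$ is tight. This gives \eqref{eq:vi}.

\emph{Step 7: identification.} Put
\[I^n_t=Z_t^x+Y^n_t=z_n^x+\int_0^t\big(\rho Z_r^x+\Pi g_r^{-1}F(g_rZ_r)\big)\,dr+\int_0^t\Pi g_r^{-1}\sigma(g_rZ_r)\,dB_r .\]
The triples $(Z,Y^n,I^n)$ are tight. Let $(X,Y,I)$ be a limit in law. Then $X$ takes values in $\cR$, and $Y$ has bounded variation. Because the variations are bounded in mean, \eqref{eq:vi} passes to the limit.

So, almost surely,\[\langle X_t-u,dY_t-v\,dt\rangle\ge0\]
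for a countable dense set of the pairs $(u,v)=(u,b+\rho u)$ considered in Step 6. The set of pairs satisfying this inequality is closed, convex in $v$, and stable under adding $N_\cR(u)$ to $v$. By (M2), it contains the graph of $\widehat G+\rho\Id$. Thus $X=\Gamma(I)$, where $\Gamma$ is the Skorokhod map of this operator.

By \eqref{eq:equi}, tightness and the moment bounds, $I_t-z-\int_0^t(\rho X_r+\overline F(X_r))\,dr$ is a martingale with quadratic variation $\int_0^t\overline\sigma(X_r)^2dr$. So $X$ is a weak solution of the limiting inclusion, and uniqueness in law gives the convergence.

Finally, let $\T$ be trivial. The process $\widetilde X^n=\Gamma(I^n+z-z_n^x)$ solves an inclusion with operator $\widehat G+\rho\Id$ and the inputs of $I^n$. Continuity of $\Gamma$ gives $\widetilde X^n-Z\to0$ in probability, and the moment bounds make this a mean square limit. Lemma~\ref{lem:stab} then shows that $\widetilde X^n$ converges in mean square to the solution driven by $\Pi\sigma\,dB$.
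\end{proof}

\section{Compactness and Convergence of Definable Families}\label{sec:limits}

We now return to general operators. The only hypothesis of the following theorem is that their graphs do not escape to infinity.

\begin{theorem}\label{thm:compact}
Let $(A_n)$ be maximal monotone operators on $\R^d$ with $\sup_n|J_{A_n}(0)|<\infty$, and let $\sigma$ be Lipschitz. After passing to a subsequence and translating the origin, there exist
\begin{itemize}
\item a closed convex set $\cR\subset\liminf_n\dom A_n$, with $0\in\rint\cR$ and span $L$;
\item a torus $\T$ that preserves $\cR$ and fixes $L^\perp$ pointwise, and skew-symmetric matrices $\Omega_n$ satisfying \eqref{eq:equi} and $\sup_td(e^{t\Omega_n};\T)\to0$;
\item an operator $\widehat A$ commuting with $\T$, such that $\widehat A+\rho\Id$ is maximal monotone and $\cl\dom\widehat A=\cR$,
\end{itemize}
with the following properties. Let $F$ be Lipschitz, let $z_n\in\cl\dom A_n$ converge to $z$, and let $X^n$ solve \eqref{eq:sdi} with operator $A_n$ and $X_0^n=z_n$.
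\begin{enumerate}[label=(\alph*)]
\item For each $t>0$, $d(X_t^n;\cR)\to0$ in probability.
\item If $z\in\cR$, then $e^{t\Omega_n}X_t^n$ converges in law to the solution of
\begin{equation}\label{eq:limit}
dX_t\in-\widehat A(X_t)\,dt+\overline F(X_t)\,dt+\overline\sigma(X_t)\,dW_t,\qquad X_0=z,
\end{equation}
with the coefficients \eqref{eq:coef}.
\item If $z\in\cR$ and $\T$ is trivial, then $X^n$ converges in mean square to the solution of \eqref{eq:sdi} with operator $\widehat A$ and $X_0=z$.
\end{enumerate}
In particular, $\widehat A$ is maximal monotone when the noise is additive.
\end{theorem}

\begin{proof}
\emph{Step 1: reductions.} Adding the same map $z\mapsto kz+q$, with $k\ge0$ and $q\in\R^d$, to the operator and to $F$ does not change the solution. In the limit, its average is added to both $\widehat A$ and $\overline F$. We may also apply a convergent sequence of isometries. In both cases, Lemma~\ref{lem:stab} allows us to replace coefficients that depend on $n$ by their limits.

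Use these operations with the bounded graph points $(J_{A_n}(0),-J_{A_n}(0))$. Along a subsequence, we may then assume that $0\in A_n(0)$ and that the span of $\dom A_n$ is a fixed subspace. By the definition of solution, we may work in this subspace. So we assume that $\inte\dom A_n\ne\emptyset$. Theorem~\ref{thm:john}, applied to $A_n+\Id$, provides $c_n,K_n,P_n,N_n$.

\emph{Step 2: regularization.} The operator $A_n^\eta=(A_n)_\eta+\Id$ is regular and converges to $A_n+\Id$ as $\eta\to0$. Write
\[A_n^\eta(c_n+z)=K_nz+P_n^*N_n^\eta(P_nz).\]
The graph of $A_n^\eta$ is obtained by adding $(\eta v,\eta v)$ to each point $(z,v+z)$ with $v\in A_n(z)$. Since $\langle v,z\rangle\ge0$ and $|c_n|\le2$, this increases the pairing $\langle w,p\rangle$ by at least $\eta(|v|^2/2-2)$. It increases $|w|+|p|$ by at most $\eta C_n|v|$, where $C_n$ depends on $n$. So, for $\eta$ small depending on $n$, the operator $N_n^\eta$ satisfies \eqref{eq:coer} with a constant depending only on $d$.

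For fixed $n$ and $\eta\to0$, the family $A_n^\eta(c_n+\cdot)$ is split, with $L=\R^d$ and $\T$ trivial. Proposition~\ref{prop:key} shows that its solutions converge in mean square to those for $A_n+\Id$, and that its flow approaches the domain at positive times. By Lemma~\ref{lem:stab} and compactness, we can choose $\eta_n$ so small that:
\begin{itemize}
\item the mean square distance on $[0,n]$ between the solutions for $A_n^{\eta_n}$ and $A_n+\Id$ is at most $1/n$, whenever the common initial point $z\in\cl\dom A_n$ and the drift satisfy $|z|+|F(0)|+\Lip F\le n$;
\item $d(S_{A_n^{\eta_n}}(t)z;\dom A_n)\le1/n$ for $|z|\le n$ and $1/n\le t\le1$.
\end{itemize}

\emph{Step 3: conclusion.} Assume that $c_n$ converges, and apply Lemma~\ref{lem:split} and Proposition~\ref{prop:key} to the normalized sequence $A_n^{\eta_n}(c_n+\cdot)$. Define $\widehat A$ by subtracting from $\widehat G$ the average of the affine map that was added, and adding $L^\perp$ to each value. Since $A_n^{\eta_n}$ is $1$-strongly monotone, Lemma~\ref{lem:avg}(a) and (M1) show that $\widehat A+\rho\Id$ is maximal monotone. Undoing the changes of coordinates gives (a)--(c).

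It remains to see that each $z\in\cR$ is a limit of points of $\dom A_n$. By \eqref{eq:equi}, there are times $t_n\to0$ with $t_n\ge1/n$ and $e^{t_n\Omega_n}\to\Id$. By Proposition~\ref{prop:key}(b), $S_{A_n^{\eta_n}}(t_n)z\to z$, so $d(z;\dom A_n)\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:definable}
Let $(A_\lambda)_{\lambda\ge1}$ be a definable family of maximal monotone operators with $\sup_\lambda|J_{A_\lambda}(0)|<\infty$, and let $\sigma$ be Lipschitz. Then the conclusions of Theorem~\ref{thm:compact} hold for the whole family as $\lambda\to\infty$, with $\Omega_\lambda$ definable.
\end{theorem}

Neither $F$ nor $\sigma$ needs to be definable. The difficulty is that the averaged operators are not definable in general.

\begin{proof}
In Step 1 of the preceding proof, all choices can be made definably, and no subsequence is needed. By \eqref{eq:coer}, the resolvents of $N_\lambda$ are pointwise bounded, so $N_\lambda$ converges to a maximal monotone operator $N$. In Step 2, choose $\eta_\lambda$ so small that the regularized operators still converge to $N$. By Lemma~\ref{lem:split} and Proposition~\ref{prop:key}, it suffices to prove the following statement.

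\smallskip
\emph{Claim. Let $A_\lambda=K_\lambda+P_\lambda^*N_\lambda P_\lambda$ be a split family, with $K_\lambda,P_\lambda,\Omega_\lambda$ definable and $N_\lambda\to N$. Then, for each Lipschitz $\sigma$, the family $\overline G_\lambda$ has only one cluster point.}
\smallskip

We argue by induction on the pair $(\dim L^\perp,\dim\T)$, in lexicographic order. Since $\overline G_\lambda$ involves only $\sigma^y$, we may assume that $\Pi\sigma=0$. We also take $F=0$.

Suppose first that both dimensions vanish. Then $M_\lambda$ is bounded, so $K_\lambda\to K$ and $P_\lambda\to P$. Along convergent graph points of $\overline G_\lambda=A_\lambda$, inequality \eqref{eq:e1} bounds $N_\lambda(P_\lambda z)$. Hence each cluster point is contained in the monotone operator $K+P^*NP$, and equals it by maximality.

\emph{Step 1: the slowest fast scale.} Suppose now that one of the dimensions is positive. The ratio of any two frequencies $\omega^\chi_\lambda$ has a limit in $[-\infty,\infty]$. Frequencies with pairwise different orders of growth belong to independent characters, so only finitely many orders occur. Let $\chi_*$ be a nontrivial character with the smallest order, and put
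\[m_\lambda=\min\{\nu_\lambda,|\omega_\lambda^{\chi_*}|\}\to\infty .\]
The second term is omitted if $\T$ is trivial. For $j\in\mathbb N$, let $a=j/m_\lambda$ and $A_\lambda^j=A_\lambda^{[a]}$, as in Lemma~\ref{lem:avg}(c). Explicitly,
\[A_\lambda^j=a\Omega_\lambda+D_a(K_\lambda-\Omega_\lambda)D_a+(P_\lambda D_a)^*N_\lambda(P_\lambda D_a).\]
These operators are normalized, with the same $N_\lambda$. Their matrices $M_\lambda^j$ leave $L$ invariant, and
\begin{equation}\label{eq:zoom}
(M_\lambda^j-a\Omega_\lambda)|_L=(M_\lambda-\Omega_\lambda)|_L,\qquad (M_\lambda^j)^\perp=aM_\lambda^\perp .
\end{equation}

\emph{Step 2: fixed $j$.} By \eqref{eq:zoom}, the slow space $L_\lambda^j$ of the family $(A_\lambda^j)_\lambda$ contains $L$. On this space, $M^j_\lambda$ is block triangular and has bounded symmetric part, so its off-diagonal block is bounded. Thus there is a definable frame of the form $a\Omega_\lambda\oplus\Omega_\lambda''$, where $\Omega''_\lambda$ acts on $L_\lambda^j\cap L^\perp$. Apply Lemma~\ref{lem:split} to this frame.

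If $\nu_\lambda/m_\lambda$ is bounded, then $\dim L_\lambda^j>\dim L$. Otherwise $L_\lambda^j=L$ and $a\omega_\lambda^{\chi_*}$ is bounded, so the new torus has smaller dimension. In both cases the induction hypothesis applies. By Proposition~\ref{prop:key}, there is a closed convex set $\cR^j$ such that, as $\lambda\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $d(S_{A_\lambda^j}(t)z;\cR^j)\to0$ uniformly in $t\in[1/j,1]$, for each $z$;
\item if $X$ solves \eqref{eq:sdi} with operator $A_\lambda^j$ and a fixed initial point in $\cR^j$, then $e^{ta\Omega_\lambda}\Pi X_t$ converges in law.
\end{enumerate}

\emph{Step 3: letting $j$ grow.} Let $\overline G_{\lambda_j}\to\widehat G$ and $\overline G_{\lambda_j'}\to\widehat G'$ along two sequences. Denote the closed domains of the limits by $\cR$ and $\cR'$, and their semigroups by $\widehat S$ and $\widehat S'$.

Consider the diagonal sequences $(A^j_{\lambda_j})_j$ and $(A^j_{\lambda'_j})_j$. By \eqref{eq:zoom} and the choice of $m_\lambda$, they are split with respect to the original $L$ and $\T$, with the matrices $a\Omega_\lambda$. By Lemma~\ref{lem:avg}(c), their averaged operators are exactly $\overline G_{\lambda_j}$ and $\overline G_{\lambda_j'}$. So Proposition~\ref{prop:key} applies to them, with limits $\widehat G$ and $\widehat G'$. This remains true if $(\lambda_j)$ and $(\lambda_j')$ are first replaced by subsequences.

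Fix $z\in\cR$, and let $z^j$ be its projection onto $\cR^j$. Choose these subsequences so that two conditions hold. First, the distance in (i) is at most $1/j$ at $\lambda_j$. Second, the laws in (ii) with initial point $z^j$, taken at $\lambda_j$ and at $\lambda_j'$, are within $1/j$ of each other in the Prokhorov metric.

By \eqref{eq:equi} for the first diagonal sequence, there are times $t_j\to0$ with $t_j\ge1/j$ and $e^{t_ja\Omega_{\lambda_j}}\to\Id$. Proposition~\ref{prop:key}(b) gives $S_{A^j_{\lambda_j}}(t_j)z\to z$. Hence $z^j\to z$.

By Proposition~\ref{prop:key}(c), the processes in (ii) converge along the first diagonal sequence to $\widehat S(t)z$. They must have the same limit along the second one. Proposition~\ref{prop:key}(a) then gives $\widehat S(t)z\in\cR'$ for $t>0$, so $z\in\cR'$. Applying part (c) to the second sequence, we get $\widehat S'(t)z=\widehat S(t)z$.

By symmetry, $\cR=\cR'$ and $\widehat S=\widehat S'$. Differentiating at $t=0$ shows that $\widehat G$ and $\widehat G'$ agree wherever both are single-valued. By (M2), they are equal.
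\end{proof}

\section{Long-Time Behavior beyond Square-Integrable Noise}\label{sec:long}

In this section, $A$ is a fixed maximal monotone operator with $\cS:=A^{-1}(0)\ne\emptyset$, and $S=S_A$. A point $z\in\cl\dom A$ is \emph{recurrent} if $\liminf_{t\to\infty}|S(t)z-z|=0$. Since $J_{\lambda A}(0)$ is bounded, Theorem~\ref{thm:compact} applies to $\lambda_nA$ whenever $\lambda_n\to\infty$. In this case its geometric objects are those found by Dafermos and Slemrod \cite{DS}.

\begin{proposition}\label{prop:rec}
For $A_n=\lambda_nA$, the set $\cR$ is the set of recurrent points, and $\cS$ is the set of points of $\cR$ fixed by $\T$. Moreover, $d(S(t)z;\cR)\to0$ as $t\to\infty$, uniformly on bounded subsets of $\cl\dom A$.
\end{proposition}

\begin{proof}
Combine Theorem~\ref{thm:compact}(a),(b) with Lemma~\ref{lem:stab} on short time intervals. This shows that $d(S(\lambda_n)z_n;\cR)\to0$ for bounded $z_n\in\cl\dom A$, and that
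\begin{equation}\label{eq:rot}
e^{t_n\Omega_n}S(\lambda_nt_n)z\to z\qquad\text{for all }z\in\cR\text{ and }t_n\to0 .
\end{equation}
Orbits of bounded sets are bounded, so the first statement gives the uniform attraction. In particular, recurrent points lie in $\cR$. Conversely, take $t_n\to0$ with $\lambda_nt_n\to\infty$ and $e^{t_n\Omega_n}\to\Id$. Then \eqref{eq:rot} shows that every point of $\cR$ is recurrent.

If $z\in\cR$ is fixed by $\T$, the choice $t_n=t/\lambda_n$ gives $S(t)z=z$. If $z\in\cS$, then \eqref{eq:rot} and \eqref{eq:equi} show that $\T$ fixes $z$.
\end{proof}

Thus $\T$ is trivial exactly when $\cR=\cS$, that is, when all trajectories of \eqref{eq:det} converge. The graph limit of $\lambda A$ is always $N_\cS$. The next example shows the two ways in which the stochastic limit can differ from it.

\begin{example}
Let $d=2$, $F=0$ and $\sigma=\Id$.
\begin{enumerate}[label=(\alph*)]
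\item Let $A(x,y)=(-y,x)+N_{\{y\ge0\}}(x,y)$. Then $\cR=\cS=\R_+\times\{0\}$, and the inclusion with operator $N_\cS$ describes reflected Brownian motion. However, $\langle z,v\rangle=0$ on $\gph A$, so $|X_t|$ is a two-dimensional Bessel process for every $\lambda$. Hence $\widehat A(x,0)=\{-1/(2x)\}\times\R$ for $x>0$.
\item Let $A(x,y)=(-y,x)+N_{[-1,1]^2}(x,y)$, the operator of the matching pennies game. A recurrent trajectory has constant norm, so it is a circle contained in the square. Here $\cS=\{0\}$, whereas $\cR$ is the unit disc and $\T=SO(2)$.
\end{enumerate}
\end{example}

We now consider
\begin{equation}\label{eq:anneal}
dX_t\in-A(X_t)\,dt+(1+t)^{-\alpha}\sigma(X_t)\,dB_t,\qquad\overline X_t:=\frac1t\int_0^tX_s\,ds .
\end{equation}
For bounded $\sigma$ and $\alpha>1/2$, the average $\overline X_t$ converges to a random point of $\cS$ by \cite[Theorem 4.1]{GPS}. Below this exponent, the noise makes the process forget its initial condition.

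\begin{theorem}\label{thm:long}
Let $A$ be a definable maximal monotone operator with $\cS\ne\emptyset$, and suppose that its recurrent set $\cR$ is bounded. Let $\sigma$ be bounded and Lipschitz, with $\sigma\sigma^*$ positive definite on $\cR$. Then there is a probability measure $\pi$ with support $\cR$ such that, for every $\alpha\in\,]0,1/2[$ and every initial condition, the solution of \eqref{eq:anneal} satisfies:
\begin{enumerate}[label=(\alph*)]
\item $X_t$ converges in law to $\pi$;
\item $\overline X_t$ converges almost surely to $z^\star:=\int z\,\pi(dz)$, and $z^\star\in\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
By conditioning, we may take $X_0$ deterministic.

\emph{Step 1: attraction.} Fix $q\in\cS$ and $R$ such that $|z-q|\le R-3$ on $\cR$. By Proposition~\ref{prop:rec}, for all large $T$ we have $|S(T)z-q|\le R-2$ whenever $|z-q|\le R$. Nonexpansiveness extends this to
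\[|S(T)z-q|\le\max\{|z-q|,R\}-2\qquad\text{for all }z\in\cl\dom A .\]
By Lemma~\ref{lem:stab}, the variables $\Delta_k=\sup_{r\le T}|X_{kT+r}-S(r)X_{kT}|$ satisfy $\E\Delta_k^p\le C_p(1+k)^{-\alpha p}$ for every $p\ge2$. So $\Delta_k\to0$ almost surely, and
\[\sup_t|X_t-q|\le\max\{|X_0-q|,R\}+2+\sum_k(\Delta_k-2)_+\in L^2 .\]
Since $T$ can be taken arbitrarily large, uniform attraction gives $d(X_t;\cR)\to0$ almost surely and in $L^2$.

\emph{Step 2: ergodicity of the limit.} Apply Theorem~\ref{thm:definable} to $\lambda A$. Let $(Q_\tau)$ be the Markov semigroup of \eqref{eq:limit}, with $F=0$, on the compact set $\cR$. The matrix $\overline\sigma$ is uniformly invertible on $L$.

We use a generalized coupling, as in \cite{HMS}. Let $V$ solve \eqref{eq:limit} from $z$, and let $V'$ solve it from $z'$ with the additional drift $k(V-V')$. For large $k$, It\^o's formula gives $\E|V_\tau-V_\tau'|^2\le e^{-2\tau}|z-z'|^2$. By Girsanov's theorem, the law of $V'_\tau$ has relative entropy $H\le C|z-z'|^2$ with respect to $Q_\tau(z',\cdot)$. The total variation distance is at most $(1-e^{-H})^{1/2}$ by \cite{BH}. So there is $\delta>0$ such that
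\[|Q_\tau f(z)-Q_\tau f(z')|\le e^{-\tau}\Lip(f)|z-z'|+\min\{C|z-z'|,1-\delta\}\osc f .\]
For $1$-Lipschitz $f$, this first gives $\Lip(Q_rf)\le C$, and then
\[\osc Q_{\tau+r}f\le Ce^{-\tau}+(1-\delta)\osc Q_rf.\]
Hence there is a unique invariant law $\pi$, and
\[\varepsilon(\tau):=\sup\{|Q_\tau f(z)-\pi(f)|:z\in\cR,\ \Lip f\le1\}\to0\qquad\text{as }\tau\to\infty .\]

By uniqueness, $\pi$ is $\T$-invariant. Its barycenter $z^\star\in\cR$ is therefore fixed by $\T$, and it lies in $\cS$ by Proposition~\ref{prop:rec}. For $u\in\dom\widehat A$, adding the drift $k(u-V)$ with $k$ large makes $\E|V_1-u|^2$ arbitrarily small. By Girsanov's theorem, $Q_1(z,\cdot)$ charges every neighborhood of $u$. So the support of $\pi$ is $\cR$.

\emph{Step 3: convergence in law.} Put $\lambda(t)=(1+t)^{2\alpha}$, and fix $h>0$. Let $\lambda=(1+o(1))\lambda(t)$ as $t\to\infty$. Since $\lambda=o(t)$, the process $\tau\mapsto X_{t+\tau\lambda}$, $\tau\le h$, solves \eqref{eq:sdi} with operator $\lambda A$ and diffusion coefficient $(1+o(1))\sigma$. Using Lemma~\ref{lem:stab}, compare it with the solution for $\sigma$ started from the projection of $X_t$ onto $\cR$. By compactness, the convergence in Theorem~\ref{thm:definable} is uniform over initial points in $\cR$. As $\pi$ is $\T$-invariant, we obtain
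\begin{equation}\label{eq:window}
\big|\E[f(X_{t+\tau\lambda})\mid\mathcal F_t]-\pi(f)\big|\le\varepsilon(\tau)+C_h\,d(X_t;\cR)+o(1)
\end{equation}
for $\Lip f\le1$ and $\tau\le h$, where the term $o(1)$ is deterministic and uniform in $f$ and $\tau$. Take expectations with $\tau=h$, let $t\to\infty$, and then let $h\to\infty$. This proves (a).

\emph{Step 4: the average.} Let $t_0=1$ and $t_{i+1}=t_i+h\lambda(t_i)$, and let $\xi_i$ be the average of $X$ over $[t_i,t_{i+1}]$. By \eqref{eq:window} and Step 1, almost surely,
\[\limsup_i\big|\E[\xi_i\mid\mathcal F_{t_i}]-z^\star\big|\le\frac1h\int_0^h\varepsilon(\tau)\,d\tau .\]
The martingale differences $\xi_i-\E[\xi_i\mid\mathcal F_{t_i}]$ are bounded in $L^2$, and
\[\sum_i\Big(\frac{t_{i+1}-t_i}{t_{i+1}}\Big)^2\le h\int_1^\infty\frac{\lambda(t)}{t^2}\,dt<\infty .\]
By the martingale convergence theorem and Kronecker's lemma, their averages with weights $t_{i+1}-t_i$ tend to $0$ almost surely. Since $t_{i+1}/t_i\to1$ and the paths of $X$ are bounded, we get $\limsup_t|\overline X_t-z^\star|\le h^{-1}\int_0^h\varepsilon(\tau)\,d\tau$. Letting $h\to\infty$ along the integers proves (b).
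\end{proof}

Definability cannot be replaced by smoothness in Theorem~\ref{thm:definable} or in Theorem~\ref{thm:long}.

\begin{example}
Let $\psi$ be a smooth convex function that vanishes exactly on $]-\infty,0]$ and whose second derivative has compact support. Define
\[\varphi(x,y)=\sum_\pm\psi(\pm x-1)+\sum_{k\ge1}2^{-k^2}\sum_\pm\psi\big(\pm4^ky-2-(-1)^kx\big).\]
This function is convex, coercive and $\mathcal C^\infty$, and its gradient is Lipschitz. Take $A=\nabla\varphi$ and $\sigma=\Id$. Then $\cR=\cS=[-1,1]\times\{0\}$.

Suppose that $\lambda_n/2^{n^2+n}$ is bounded away from $0$ and $\infty$. Consider $\lambda_n\varphi$ in the variables $(x,v)$, where $v=4^ny$. The terms with $k>n$ tend to $0$ pointwise. All the other terms vanish on the trapezoid
\[|x|\le1,\qquad|v|\le2+(-1)^nx,\]
and their sum tends to $\infty$ outside it, along each parity of $n$. By dominated convergence, the Gibbs measures proportional to $e^{-2\lambda_n\varphi}$ converge, along even and odd $n$, to the laws $\pi_\pm$ on $\cS$ with densities $(2\pm x)/4$.

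These Gibbs measures are invariant for \eqref{eq:sdi} with operator $\lambda_nA$ and $F=0$. So $\pi_+$, respectively $\pi_-$, is invariant for every limit that Theorem~\ref{thm:compact} provides along even, respectively odd, $n$. By the uniqueness in Step 2 above, these limits are different.

Now choose $t_n$ with $\lambda(t_n)=2^{n^2+n}$, and fix $r\in\,]0,1]$. Steps 1--3 used definability only to avoid subsequences. Apply \eqref{eq:window} with $\lambda=\lambda(rt_n)$ and $t=rt_n-h\lambda$. It follows that $X_{rt_n}$ converges in law to $\pi_\pm$ along even and odd $n$. Integrating the means over $r$ gives $\E\overline X_{t_n}\to(\pm1/6,0)$. Since $\sup_t|X_t|\in L^2$, neither $X_t$ nor $\overline X_t$ converges in law.
\end{example}

\section{Conclusions}

We have shown that stochastic differential inclusions with maximal monotone drift form a compact class, up to rotating frames, once domains with empty interior are admitted. State-dependent noise enlarges the class only by a hypomonotone correction of size $\frac12\Lip(\sigma)^2$. Every non-escaping definable family has a single limit. Under the hypotheses of Theorem~\ref{thm:long}, this limit determines which zero of the operator is selected by slowly vanishing noise.

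Several questions remain open. Our arguments give no rate of convergence, and they describe $\widehat A$ as a limit of averages rather than by a closed formula. We have not treated the borderline exponent $\alpha=1/2$. Finally, the constant in Theorem~\ref{thm:john} depends on the dimension, so an extension to Hilbert spaces would need other tools.

\end{document}
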